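# Exact Recovery of Subspaces of Mixed Dimensions by Minimizing the Empirical Global Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that global dimension minimization recovers the correct partition of data drawn from subspaces of mixed, unknown dimensions. Poling and Lerman proved this for subspaces of equal dimension, for hard partitions, and with exact rank in place of their dimension estimator. Our theorem contains theirs and applies to the objective their algorithm minimizes: the empirical global dimension of a soft partition. Under mild conditions, the parameter $\epsilon$ of the estimator can be a small constant independent of the sample size. We find the exact threshold for the exponent $p$, and for equal dimensions we determine how small $\epsilon$ must be, as the dimension grows, up to a logarithm. We also show that recovery is stable under noise and outliers.

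## 1 Introduction

In hybrid linear modeling one is given points from a union of $K$ subspaces and must decide which subspace produced each point. The dimensions of the subspaces are often unequal and unknown. In two-view motion segmentation, for example, the embedded point correspondences of a rigid body typically span 6, 7 or 8 dimensions of $\mathbb R^9$, and are far from uniformly spread.

Poling and Lerman [1] proposed to estimate the dimension of every set in a tentative partition and to minimize the $p$-norm of these estimates, which they called the *global dimension*. Their main theorem [1, Theorem 2] concerns $K$ distinct subspaces of one dimension $d$, with more than $d$ generic points on each. It states that the correct partition is the unique minimizer when $p>\ln K/\ln(1+1/d)$ and dimension is measured by exact rank.

They single out the assumption of equal dimensions as a weakness. Two further gaps separate the theorem from their algorithm, which replaces rank by a continuous *empirical dimension* with a parameter $\epsilon$ and optimizes over *soft* partitions. The empirical dimension tends to the rank as $\epsilon\to0$, but not uniformly over subsets of a growing sample. Their theorem therefore gives no guarantee for a fixed $\epsilon>0$. It also says nothing about noise, which destroys exact rank.

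Other guarantees concern different objectives. Zhang and Xia [2] study the uniqueness of segmentations with mixed dimensions and their detection through sums of exact ranks. Nie and Huang [3] relax a rank objective by Schatten quasi-norms and prove convergence of an algorithm. For subspaces of equal, known dimension, Lerman and Zhang [4] prove recovery by minimizing powers of distances, and Liu, Wang and Balzano [5] bound the error of the least-squares minimizer for Gaussian data. Sparse subspace clustering has guarantees under affinity conditions [6]. We know of no earlier recovery guarantee for the empirical global dimension.

The aim of this paper is to close these gaps. We allow any subspaces of which none contains another, and we assume no symmetry of the sampling. We show that the correct partition is the unique minimizer among all soft partitions, and that the objective grows at a definite rate away from it. Examples show that the restrictions on $p$ and $\epsilon$ cannot be dropped.

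Several ideas in the proofs have precedents. We control data-dependent subsets by the small-ball method [7]. In [5], bounds of this kind are used to prevent a cluster from taking a large share of two classes, as they are here. Separate local and global arguments appear in [4], and local optimality of sparse vectors for a ratio of norms is studied in [8]. For the coding-length objective of [9], soft assignments are known to be no better than hard ones.

In §2 we set up the problem, and in §3 we state the main theorem. Explicit conditions and their sharpness occupy §4, noise is treated in §5, and §6 concludes. All proofs are in the appendix.

## 2 Formulating Recovery as Minimization over Soft Partitions

Let $L_1,\dots,L_K\subset\mathbb R^D$, $K\ge2$, be linear subspaces, **none contained in another**. Write $d_k=\dim L_k$, $d=\max_k d_k$ and $d_-=\min_k d_k$. Let $P_k$ be the orthogonal projector onto $L_k$, and $P_k^\perp=I-P_k$. The data are $v_1,\dots,v_N$. The $N_k$ points drawn from $L_k$ form *class* $k$, with index set $I_k$. A probability measure on $L_k$ is *non-degenerate* if every proper subspace of $L_k$ has measure zero.

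Let $Q\ne0$ be positive semidefinite, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the square roots of its eigenvalues. For $\epsilon\in(0,1)$, the empirical dimension of [1] is
$$\hat d_\epsilon(Q)=\hat d_\epsilon(\sigma)=\frac{\|\sigma\|_\epsilon}{\|\sigma\|_\delta},\qquad \delta=\frac{\epsilon}{1-\epsilon},\qquad \|\sigma\|_s=\Big(\sum_i\sigma_i^s\Big)^{1/s}.$$
It is scale invariant and at least 1, and it is at most $\operatorname{rank}Q$ by [1, Theorem 1]. We set $\hat d_\epsilon(0)=0$ and $\hat d_0=\operatorname{rank}$.

A soft partition is a matrix $M\in[0,1]^{K\times N}$ whose columns sum to 1. Those with entries in $\{0,1\}$ are the hard partitions into $K$ or fewer sets. The global dimension $\mathrm{GD}$ is given by
$$G(M):=\mathrm{GD}(M)^p=\sum_{k=1}^K\hat d_\epsilon(Q_k)^p,\qquad Q_k=\frac1N\sum_{n}M_{kn}^2\,v_nv_n^T .$$
The natural partition $M_{Nat}$ assigns class $k$ to row $k$. We measure the distance to it by
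$$\operatorname{err}(M)=\min_{\pi}\frac1N\sum_j\sum_{n\in I_j}\big(1-M_{\pi(j),n}\big),$$
where $\pi$ ranges over permutations. Uniqueness always means uniqueness up to the order of the rows.

## 3 Recovery by Global Dimension

### 3.1 On Empirical Dimension

Empirical dimension reacts strongly to a new direction and only weakly to distortion of the existing ones. The next theorem quantifies both effects.

**Theorem 1.** *Let $\epsilon\in(0,1)$ and $\sigma_r>0$. Put $\sigma'=(\sigma_1,\dots,\sigma_r)$ and $x=\sum_{i>r}\sigma_i^\epsilon/\sum_{i\le r}\sigma_i^\epsilon$.*

1. *$(1+x)\,\hat d_\epsilon(\sigma')\le\hat d_\epsilon(\sigma)\le(1+x)^{1/\epsilon}\,\hat d_\epsilon(\sigma')$.*
2. *If $\sigma_1\le R\sigma_r$, then $\hat d_\epsilon(\sigma)\ge r\exp(-\epsilon\delta\ln^2R/8)$.*
3. *On positive definite matrices, $\ln\hat d_\epsilon$ is smooth. Its gradient $\Gamma(Q)$ has the eigenvectors of $Q$, with eigenvalues*
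$$\frac1{2\sigma_i^2}\left(\frac{\sigma_i^\epsilon}{\sum_l\sigma_l^\epsilon}-\frac{\sigma_i^\delta}{\sum_l\sigma_l^\delta}\right).\tag{1}$$
*Unless all $\sigma_i$ are equal, (1) is negative for the largest $\sigma_i$ and positive for the smallest.*

### 3.2 On Global Dimension

The obvious competitors of the natural partition are obtained by merging classes. For $S\subset\{1,\dots,K\}$ with $|S|\ge2$, let $r_S=\dim\sum_{j\in S}L_j$. Since $r_S>d_j$ for each $j\in S$, the equation $\sum_{j\in S}(d_j/r_S)^p=1$ has a unique solution $p_S$. Define
$$p_*=\max_Sp_S,\qquad p_0=\frac{\ln K}{\ln(1+1/d)}.$$
From $r_S\le\sum_{j\in S}d_j$ and $d_j/r_S\le d/(d+1)$ we get $1\le p_*\le p_0$. Part (b) below says that for large samples and small $\epsilon$, merging is the only obstruction.

**Theorem 2.** *Draw the data independently, with class $k$ sampled from a non-degenerate measure $\mu_k$ on $L_k$.*

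*(a) Suppose $p>p_0$ and $N_k>(m_k+1)d_k$ for all $k$, where $m_k=\#\{j:d_j<d_k\}$. Almost surely there is an $\epsilon_1>0$, depending on the sample, such that for every $\epsilon\in[0,\epsilon_1]$ the natural partition is the unique minimizer of $\mathrm{GD}$ among all soft partitions.*

*(b) Suppose $p>p_*$, the $\mu_k$ have bounded support, and for some $a\in(0,2]$,*
$$\int\operatorname{dist}(v,L_k)^{-a}\,d\mu_j(v)<\infty\qquad\text{for all }j\ne k.\tag{2}$$
*Let $N\to\infty$ with each $N_k/N$ tending to a positive limit. There are non-random $\epsilon_0,c>0$ such that, almost surely, for all large $N$, all $\epsilon\in(0,\epsilon_0]$ and all soft partitions $M$,*
$$G(M)-G(M_{Nat})\ge c\,\operatorname{err}(M)^\beta,\qquad\beta=\epsilon\Big(\frac12+\frac1a\Big).$$
*In particular, the natural partition is the unique minimizer.*

When the dimensions are equal, every $m_k$ is zero. Part (a), restricted to $\epsilon=0$ and hard partitions, is then exactly [1, Theorem 2].

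Part (b) makes $\epsilon$ independent of the sample and lowers the threshold from $p_0$ to $p_*$. For independent subspaces $p_*=1$, while $p_0$ is of order $d\ln K$. Table 1 compares the two in the dimensions of the two-view problem.

**Table 1.** Thresholds for two subspaces that together span $\mathbb R^9$.

| $(d_1,d_2)$ | (8,7) | (8,6) | (7,7) | (7,6) | (6,6) |
|---|---|---|---|---|---|
| $p_0$ | 5.88 | 5.88 | 5.19 | 5.19 | 4.50 |
| $p_*$ | 3.94 | 2.99 | 2.76 | 2.15 | 1.71 |

## 4 Explicit Conditions for Recovery

Theorem 2 rests on two deterministic results. Scale the data so that $\|v_n\|\le1$. Put $\Sigma_j=\frac1N\sum_{n\in I_j}v_nv_n^T$ and $e_j=\hat d_\epsilon(\Sigma_j)$, so that $G(M_{Nat})=\sum_je_j^p$. We assume that for some $\lambda,\theta\in(0,1]$ and $a\in(0,2]$:

- **(A1)** $\Sigma_j\succeq\lambda P_j$ for every $j$.
- **(A2)** $\frac1N\sum_j\sum_{n\in I_j}\sum_{k\ne j}\operatorname{dist}(v_n,L_k)^{-a}\le\theta^{-a}$.

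As before, $\beta=\epsilon(1/2+1/a)$.

### 4.1 Near the Natural Partition

Misplacing a fraction $f$ of the data can lower the objective by $O(f)$ through distortion. It also creates new directions, which cost at least a constant times $f^\beta$. The second effect dominates when $\beta<1$.

**Theorem 3.** *Assume (A1) and (A2). Let $p\ge1$, $0<\epsilon<2a/(a+2)$ and $W=(\max_je_j/\min_je_j)^p$. Then*
$$\operatorname{err}(M)\le\Big(\frac{\lambda\theta}{32dW}\Big)^{1/(1-\beta)}\quad\Longrightarrow\quad G(M)-G(M_{Nat})\ge\frac{\theta}{8d}\operatorname{err}(M)^\beta .$$

Boundedly supported measures with bounded densities on the $L_j$ satisfy (2) for every $a<1$. For them Theorem 3 covers every $\epsilon<2/3$, including the value $0.35$ used in [1].

### 4.2 Over All Partitions

Fix $p\ge1$ and $\gamma,\omega,b\in(0,1]$, and set
$$\Delta=(d/d_-)^p,\qquad\tau=\gamma\Big(\frac{\lambda\theta}{64\,p\,d\,K\Delta}\Big)^2,\qquad R=\frac{2}{b\tau\omega}.$$
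Let $r(S)$ be the number of eigenvalues of $\sum_{j\in S}P_j$ that are at least $\omega^2$. Thus $r(\{j\})=d_j$ and $r(\emptyset)=0$. We need two more conditions.

- **(A3)** $r(S)^p\ge(1+\gamma)\sum_{j\in S}d_j^p$ whenever $|S|\ge2$.
- **(A4)** For every $j$ and unit $u\in L_j$, at most $\tau N/2$ indices $n\in I_j$ satisfy $|\langle u,v_n\rangle|<b$.

If $p>p_*$, then (A3) holds for small enough $\gamma$ and $\omega$.

**Theorem 4.** *Assume (A1)–(A4), and let*
$$0<\epsilon\le\epsilon_0:=\min\Big\{\frac a{a+2},\ \frac{\sqrt{\gamma/p}}{\ln R}\Big\}.$$
*Then every soft partition satisfies $G(M)-G(M_{Nat})\ge\frac{\gamma\theta}{8d}\operatorname{err}(M)^\beta$.*

Angles and conditioning enter $\epsilon_0$ only through a logarithm, and neither $N$ nor $D$ appears.

**Corollary 1.** *Sample as in Theorem 2 from measures in the unit ball. Suppose $\mu_j(|\langle u,v\rangle|\le t)\le\Lambda t$ for all $j$, all unit $u\in L_j$ and all $t>0$. Let $N_j\ge\nu N$, $\rho=\min_{j\ne k}\|P_k^\perp P_j\|$, $\zeta\in(0,1/2)$, and*
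$$p\ge\frac{\ln 2K}{\ln(1+1/d)},\qquad Z=\frac{p\,d\,K\Lambda\Delta}{\nu\rho\zeta}.$$
*There is an absolute constant $C$ such that, if $N\ge Z^C$, then with probability at least $1-\zeta$ the natural partition is the unique minimizer for all $0<\epsilon\le1/(C\sqrt p\,\ln Z)$.*

Consider equal dimensions, with $K,\nu,\rho,\zeta$ fixed and $\Lambda=O(\sqrt d)$, as for uniform measures on spheres. With the smallest permitted $p$, polynomially many points suffice, and $\epsilon$ may be of order $1/(\sqrt d\ln d)$.

### 4.3 Sharpness of the Conditions

**Theorem 5.** *In parts 2–4, $K=2$ and $N_1=N_2$.*

1. *Let $p<p_*$, and keep the other hypotheses of Theorem 2(b). For every sufficiently small $\epsilon$, almost surely the natural partition is not a minimizer for any large $N$.*
2. *For every even $d$ there are measures on two hyperplanes of $\mathbb R^{d+1}$ as in Corollary 1, with $\rho=1$ and $\Lambda=O(\sqrt d)$, with the following property. If $C/\sqrt d\le\epsilon<1$, where $C$ is absolute, then almost surely for all large $N$ the natural partition is not a minimizer for any $p$.*
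3. *Let $0<a<2$ and $2a/(a+2)<\epsilon<1$. There are bounded non-degenerate measures on two planes of $\mathbb R^3$ that satisfy (2) and for which, with probability tending to 1, reassigning one point of the natural partition lowers $\mathrm{GD}$ for every $p$. If (2) is dropped, a single pair of measures does this for every $\epsilon\in(0,1)$.*
4. *There are measures as in Corollary 1, with $d_1=3$ and $d_2=1$, with the following property. For each $\epsilon\in(0,1)$ there are $c>0$ and an almost surely finite $N_0$, both independent of $p$, such that the natural partition is not a minimizer when $p\ge1$ and $N_0\le N\le c\,(1.4)^p$.*

Thus $p_*$ is the exact threshold, and the order $1/(\sqrt d\ln d)$ is optimal up to the logarithm. The range of $\epsilon$ in Theorem 3 is optimal apart from its endpoint, and (2) cannot be removed. Part 4 shows that at fixed $\epsilon$, mixed dimensions can require a sample exponential in $p$. In that example a point migrates from the larger subspace to the smaller one, which is the behavior reported empirically in [1].

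## 5 Tolerating Noise and Outliers

Suppose we observe $\tilde v_n=v_n+z_n$, where the $z_n$ may be chosen adversarially. A tilde marks quantities computed from the observed data.

**Theorem 6.** *Let the $v_n$ and $\epsilon$ satisfy the hypotheses of Theorem 4, and fix $\kappa>0$. There are $C,\eta_0>0$, depending only on $D$, $\kappa$, $\epsilon$ and the parameters of that theorem, and not on $N$, such that the following hold for $0<\eta\le\eta_0$.*

1. *If $\frac1N\sum_n\|z_n\|^2\le\eta^2$, then every $M$ with $\tilde G(M)\le\tilde G(M_{Nat})$ satisfies $\operatorname{err}(M)\le C\eta^{2a/(a+2)}$.*
2. *Suppose $\|z_n\|\le\eta$ for all $n$ and $\tilde\Sigma_j\succeq\kappa\eta^2I$ for all $j$. Let $M$ minimize $\tilde G$. After one permutation of its rows, every $n\in I_j$ with $\min_{k\ne j}\operatorname{dist}(v_n,L_k)\ge C\eta^{1-\epsilon/2}$ satisfies $M_{jn}>\max_{k\ne j}M_{kn}$.*

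Part 1 covers outliers: replacing a fraction $\alpha$ of the points by arbitrary vectors of the unit ball corresponds to $\eta=2\sqrt\alpha$.

The extra hypothesis in part 2 says that the noise has comparable size in all directions. Suppose also that the subspaces meet pairwise only at the origin and the $v_n$ are unit vectors. Then thresholding the minimizer labels *every* point correctly, at a noise level independent of $N$.

## 6 Conclusions

We have extended the recovery theorem for global dimension to mixed dimensions, to the empirical estimator, to soft partitions and to noisy data, and we have located the limits on both parameters.

Two restrictions remain. The global guarantee needs a small $\epsilon$, and only the local one reaches $\epsilon=0.35$. By Theorem 5, a global guarantee at that value requires further assumptions. Also, our results describe the minimizer and do not show that the projected gradient method of [1] finds it.

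## 7 Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line.

### 7.1 Proof of Theorem 1

*Part 1.* Let $x_s=\sum_{i>r}\sigma_i^s/\sum_{i\le r}\sigma_i^s$. Then
$$\frac{\hat d_\epsilon(\sigma)}{\hat d_\epsilon(\sigma')}=\frac{(1+x_\epsilon)^{1/\epsilon}}{(1+x_\delta)^{1/\delta}}.$$
After scaling to $\sigma_r=1$, the numerator of $x_s$ is non-increasing in $s$ and the denominator is non-decreasing. Hence $0\le x_\delta\le x_\epsilon$. Both bounds follow, since $1/\epsilon-1/\delta=1$.

*Part 2.* Let $\psi(s)=\ln\big(\frac1r\sum_{i\le r}\sigma_i^s\big)$, so that $\|\sigma'\|_s=r^{1/s}e^{\psi(s)/s}$. Since $\psi(0)=0$, the derivative of $\psi(s)/s$ is $s^{-2}\int_0^st\psi''(t)\,dt$. Therefore
$$\ln\hat d_\epsilon(\sigma')=\ln r-\int_\epsilon^\delta\frac1{s^2}\int_0^st\,\psi''(t)\,dt\,ds.\tag{3}$$
Here $\psi''(t)$ is the variance of $\ln\sigma_i$ under weights proportional to $\sigma_i^t$, $i\le r$. These logarithms lie in an interval of length $\ln R$, so $\psi''\le\frac14\ln^2R$. Now use $\delta-\epsilon=\epsilon\delta$ and part 1.

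*Part 3.* Differentiating $\frac1\epsilon\ln\operatorname{tr}Q^{\epsilon/2}-\frac1\delta\ln\operatorname{tr}Q^{\delta/2}$ gives (1). If the $\sigma_l$ are not all equal, then $\sigma_i^s/\sum_l\sigma_l^s$ is strictly increasing in $s$ for the largest $\sigma_i$ and strictly decreasing for the smallest. ∎

### 7.2 Proof of Theorem 2

We use Theorems 3 and 4, whose proofs do not depend on this one.

*Part (a).* The following hold almost surely. The second is obtained by conditioning on all points other than $v_n$.

- **(G1)** No point of class $j$ lies in $L_k$ for $k\ne j$.
- **(G2)** If $n\in I_j$ and the span of some other data points does not contain $L_j$, then it does not contain $v_n$.

For a set $T$ of data points, (G2) shows that the points of $T$ from classes with $L_j\not\subset\operatorname{span}T$ are linearly independent. So there are at most $\operatorname{rank}T$ of them. In particular, class $j$ spans $L_j$.

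**Lemma 1.** *If sets $T_1,\dots,T_K$ cover the data and $\sum_k(\operatorname{rank}T_k)^p\le\sum_jd_j^p$, then they are the $K$ classes in some order.*

*Proof.* First let the sets be disjoint. We induct on the number of distinct values among the $d_j$, allowing $K=1$.

Let $t$ classes have the top dimension $d$, and put $m=K-t$. Since $(d+1)^p>Kd^p$, every set has rank at most $d$. If the span of a set contains a top subspace $L_j$, it therefore equals $L_j$, and by (G1) the set contains only points of class $j$.

Suppose $s$ top classes have no such set, and choose one such set for each of the other $t-s$. The remaining $s+m$ sets hold all points of those $s$ classes, and each holds at most $d$ of them. If $s\ge1$, this gives $s(m+1)d<(s+m)d$, which is false. So $s=0$, and if $m=0$ we are done.

If $m>0$, discard the $t$ chosen sets. The other $m$ sets, restricted to the lower classes, satisfy the hypothesis of the lemma for those classes. The conditions on $p$ and $N_k$ are inherited, so by induction the restricted sets are the lower classes. The bound on the sum then forces each unrestricted set to have the same rank as its restriction. By (G1), it contains no further point.

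Finally, shrink an arbitrary cover to a partition. This partition must be the natural one, and by (G1) any additional point would raise a rank. ∎

For $\epsilon=0$, apply Lemma 1 to the supports of the rows of $M$.

Now let $0<\epsilon\le1/2$. After scaling, the sample satisfies (A1) and (A2) with $a=2$ and some $\lambda,\theta$. Since $W\le d^p$, the radius in Theorem 3 is at least $f_1=(\lambda\theta/(32d^{p+1}))^2$. The sets $T_k=\{v_n:M_{kn}\ge f_1/K\}$ cover the data. If they are the classes, then $\operatorname{err}(M)\le f_1$ and Theorem 3 applies.

Otherwise, Lemma 1 gives $\sum_k(\operatorname{rank}T_k)^p\ge(1+g)\sum_jd_j^p$. Here $g>0$ does not depend on $M$, because there are finitely many covers. Moreover,
$$\frac{f_1^2}{K^2N}\sum_{v\in T_k}vv^T\preceq Q_k\preceq I.$$
So Theorem 1(2) applies to each row with $T_k\neq\emptyset$, with $r=\operatorname{rank}T_k$ and a ratio $R_1$ independent of $M$ and $\epsilon$. Hence
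$$G(M)\ge e^{-p\epsilon\delta\ln^2R_1/8}(1+g)\sum_jd_j^p .$$
For small $\epsilon$ this exceeds $\sum_jd_j^p\ge G(M_{Nat})$.

*Part (b).* Scale the measures into the unit ball. The second-moment matrix of $\mu_j$ is positive definite on $L_j$. By the strong law of large numbers, (A1) and (A2) therefore hold for all large $N$ with non-random $\lambda,\theta$. Choose $\gamma,\omega$ satisfying (A3). This fixes $\tau$.

As $b\to0$, the supremum of $\mu_j(|\langle u,v\rangle|\le b)$ over unit $u\in L_j$ tends to zero. Otherwise a convergent sequence of such vectors would have a limit $u$ with $\mu_j(u^\perp)>0$. Choose $b$ so that these suprema are at most $\tau/4$.

The slabs $\{v\in L_j:|\langle u,v\rangle|\le t\}$ form a class of VC dimension $O(d)$. By the VC inequality [10, §8.3] and the bounded differences inequality, with probability at least $1-\zeta'$ their empirical frequencies in class $j$ all differ from their measures by at most
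$$C\sqrt{(d+\ln(1/\zeta'))/N_j}.\tag{4}$$
Taking $\zeta'=N^{-2}$ and using the Borel–Cantelli lemma gives (A4) for all large $N$. Theorem 4 finishes the proof. ∎

### 7.3 Proof of Theorem 3

For a soft partition with a given order of rows, define
$$w_{kj}=\frac1N\sum_{n\in I_j}M_{kn},\qquad h_j=\sum_{k\ne j}(w_{kj}+w_{jk}),\qquad E_j=\operatorname{tr}(P_j^\perp Q_j).$$
Put $f=\sum_j\sum_{k\ne j}w_{kj}$ and $E=\sum_jE_j$. Then $h_j\le f$ and $\sum_jh_j=2f$. Also $\operatorname{err}(M)\le f$, with equality for the best order of rows.

**Lemma 2.** *Assume (A1) and $p\ge1$. If $h_j\le\lambda/4$, then*
$$\hat d_\epsilon(Q_j)^p\ge e_j^p\Big(1+\frac{pE_j^{\epsilon/2}}{4d}-\frac{2ph_j}{\lambda}\Big).$$

*Proof.* Write $Q_j=B+F$, where $B$ collects the terms from class $j$. The matrix $\Sigma_j-B$ is positive semidefinite and supported on $L_j$. Since $1-m^2\le2(1-m)$, its trace is at most $2\sum_{k\ne j}w_{kj}$. Also $\operatorname{tr}F\le\sum_{k\ne j}w_{jk}$. With $q=2h_j/\lambda\le1/2$, we obtain
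$$\|Q_j-\Sigma_j\|\le q\lambda,\qquad B\succeq\tfrac\lambda2P_j,\qquad\|F\|\le\tfrac\lambda2 .$$

Apply Theorem 1 to $Q_j$ with $r=d_j$. By Weyl's inequality, each of the top $d_j$ eigenvalues of $Q_j$ is between $1-q$ and $1+q$ times the corresponding eigenvalue of $\Sigma_j$. Hence
$$\hat d_\epsilon(\sigma')\ge e_j\sqrt{\frac{1-q}{1+q}}\ge e_j(1-q).$$

Let $P$ project onto the span of the top $d_j$ eigenvectors of $Q_j$. The remaining eigenvalues have sum
$$y=\operatorname{tr}(P^\perp Q_j)\ge\tfrac\lambda2\|P^\perp P_j\|_F^2+\|P^\perp F^{1/2}\|_F^2 .$$
Since $P$ and $P_j$ have the same rank, $\|P^\perp P_j\|_F=\|P_j^\perp P\|_F$. Inserting $I=P+P^\perp$ gives
$$\sqrt{E_j}=\|P_j^\perp F^{1/2}\|_F\le\sqrt{\tfrac\lambda2}\,\|P_j^\perp P\|_F+\|P^\perp F^{1/2}\|_F\le\sqrt{2y}.$$
Because $\sigma_1\le1$, it follows that $x\ge y^{\epsilon/2}/d\ge E_j^{\epsilon/2}/(2d)$. By Theorem 1(1),
$$\hat d_\epsilon(Q_j)\ge e_j(1-q)(1+x)\ge e_j(1+x/2-q).$$
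Bernoulli's inequality completes the proof. ∎

Next we compare $E$ with $f$. For $n\notin I_k$, write $\ell_{kn}=\operatorname{dist}(v_n,L_k)$. Since $a\le2$,
$$M_{kn}\le M_{kn}^{2a/(a+2)}=(M_{kn}^2\ell_{kn}^2)^{a/(a+2)}(\ell_{kn}^{-a})^{2/(a+2)}.$$
Summing over these pairs, Hölder's inequality and (A2) give $f\le(E/\theta^2)^{a/(a+2)}$. Thus $E^{\epsilon/2}\ge\theta^\epsilon f^\beta\ge\theta f^\beta$.

Suppose that $f^{1-\beta}\le\lambda\theta/(32dW)$. Then Lemma 2 applies to every row. Since $\sum_jE_j^{\epsilon/2}\ge E^{\epsilon/2}$,
$$G(M)-G(M_{Nat})\ge p\,(\min_je_j)^p\Big(\frac{E^{\epsilon/2}}{4d}-\frac{4Wf}{\lambda}\Big).$$
We have $4Wf/\lambda\le\theta f^\beta/(8d)$ and $p(\min_je_j)^p\ge1$. Therefore
$$G(M)-G(M_{Nat})\ge\frac{E^{\epsilon/2}}{8d}\ge\frac{\theta f^\beta}{8d}.\tag{5}$$
Choosing the best order of rows proves the theorem. ∎

### 7.4 Proof of Theorem 4

Note that $\beta\le1/2$, $\epsilon\le1/2$ and $\delta\le2\epsilon$. Let $S_k=\{j:w_{kj}\ge\tau\}$. Every class belongs to some $S_k$, because $\sum_kw_{kj}=N_j/N\ge\operatorname{tr}\Sigma_j\ge\lambda\ge K\tau$.

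*Step 1: a bound for each row.* Let $j\in S_k$ and let $u\in L_j$ be a unit vector. By the Cauchy–Schwarz inequality and (A4),
$$\frac1N\sum_{n\in I_j}M_{kn}^2\langle u,v_n\rangle^2\ge\Big(\frac1N\sum_{n\in I_j}M_{kn}|\langle u,v_n\rangle|\Big)^2\ge\Big(\frac{b\tau}2\Big)^2 .$$
So $Q_k\succeq(b\tau/2)^2\sum_{j\in S_k}P_j$. When $S_k\ne\emptyset$, this gives $1\ge\sigma_1\ge\sigma_{r(S_k)}\ge1/R$ for $Q_k$. Since $p\epsilon\delta\ln^2R/8\le\gamma/4$, Theorem 1(2) yields
$$\hat d_\epsilon(Q_k)^p\ge(1-\gamma/4)\,r(S_k)^p.\tag{6}$$
Applied to $M_{Nat}$, this shows $e_j^p\ge d_j^p/2$, and hence $W\le2\Delta$.

Call class $j$ *isolated* if it belongs to exactly one $S_k$ and that set is $\{j\}$. Order the rows so that $k=j$ for each isolated class. Let $J$ be the set of non-isolated classes.

*Step 2: $J\ne\emptyset$.* Each $j\in J$ lies either in two of the sets $S_k$, $k\in J$, or in one of them that has at least two elements. By (A3) and $\gamma\le1$,
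$$\sum_{k\in J}r(S_k)^p\ge(1+\gamma)\sum_{j\in J}d_j^p .$$
Since $(1-\gamma/4)(1+\gamma)\ge1+\gamma/2$, inequality (6) shows that these rows contribute at least $\sum_{j\in J}e_j^p+\gamma d_-^p/2$ to $G(M)$.

An isolated class has $h_j\le2K\tau\le\lambda/4$. By Lemma 2, its row contributes at least $e_j^p-4pK\tau d^p/\lambda$. Adding the rows,
$$G(M)-G(M_{Nat})\ge d_-^p\Big(\frac\gamma2-\frac{4pK^2\tau\Delta}{\lambda}\Big)\ge\frac\gamma4 .\tag{7}$$
This suffices, because $\operatorname{err}(M)\le1$.

*Step 3: $J=\emptyset$.* Now
$$f\le K^2\tau\le\Big(\frac{\lambda\theta}{64d\Delta}\Big)^2\le\Big(\frac{\lambda\theta}{32dW}\Big)^{1/(1-\beta)},$$
so (5) holds, and the theorem follows. ∎

Rows with $S_k=\emptyset$ were counted as zero in Step 2 and do not occur in Step 3. Let $G^+(M)$ be the sum of $\hat d_\epsilon(Q_k)^p$ over the rows with $S_k\ne\emptyset$. We have shown that, for a suitable order of rows, **either (5) or (7) holds with $G^+(M)$ in place of $G(M)$**.

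### 7.5 Proof of Corollary 1

Let $|S|\ge2$, let $i\in S$ have the largest dimension, and take another $j\in S$. Some unit $y\in L_j$ has $\operatorname{dist}(y,L_i)\ge\rho$. The $(d_i+1)$-th eigenvalue of $P_i+yy^T$ is at least $1-\sqrt{1-\rho^2}\ge\rho^2/2$. With $\omega=\rho/\sqrt2$ we get $r(S)^p\ge(d_i+1)^p\ge2Kd_i^p$. So (A3) holds with $\gamma=1$.

For $v\in L_j$ we have $\operatorname{dist}(v,L_k)\ge\rho|\langle u,v\rangle|$, where $u\in L_j$ is a top right singular vector of $P_k^\perp P_j$. Also,
$$\int|\langle u,v\rangle|^{-1/2}d\mu_j\le\int_0^\infty\min(1,\Lambda t^{-2})\,dt=2\sqrt\Lambda .$$
By Markov's inequality, (A2) holds with $a=1/2$ and $\theta=\rho\zeta^2/(16K^2\Lambda)$, except with probability $\zeta/2$.

Take $\lambda=\nu/(32\Lambda^2)$ and $b=\tau/(4\Lambda)$, noting that $\Lambda\ge1$. Then $1/\tau$ and $R$ are bounded by absolute powers of $Z$. For $N\ge Z^C$, the deviation (4) with $\zeta'=\zeta/(2K)$ is at most $\tau/4$ for every class. This gives (A4). It also shows that for each unit $u\in L_j$, at least half of class $j$ has $|\langle u,v_n\rangle|>1/(4\Lambda)$, which gives (A1). Apply Theorem 4. ∎

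### 7.6 Proof of Theorem 5

*Part 1.* Some $S$ has $r_S^p<\sum_{j\in S}d_j^p$. For large $N$, (A1) holds with a fixed $\lambda$. By Theorem 1(2), $e_j\to d_j$ as $\epsilon\to0$, uniformly in such $N$. For small $\epsilon$, merging the classes in $S$ therefore lowers $G$.

*Part 2.* Let $L_1=\{x_{d+1}=0\}$ and $L_2=\{x_d=0\}$. Let $\mu_1$ be uniform on the sphere of radius $1/2$ in $L_1$. To obtain $\mu_2$, take the corresponding measure in $L_2$ and multiply the first $d/2$ coordinates by $\sqrt3$. Then $\rho=1$, $\Lambda=O(\sqrt d)$, and $e_1\to d$ almost surely.

For the whole sample, the limiting vector $\sigma$ is proportional to one with $d/2$ entries equal to $2$, $d/2-1$ entries equal to $\sqrt2$, and two entries equal to $1$. Apply (3) with $r=d+1$. For $t\in[0,2]$, the entries equal to 2 have total weight at least $1/12$, and so do the others. Hence $\psi''(t)\ge c$ on $[0,2]$, with $c$ absolute.

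Since $[\epsilon,\epsilon+\epsilon^2]\subset[\epsilon,\delta]\cap[0,2]$, the limiting empirical dimension is at most $(d+1)e^{-c\epsilon^2/2}$. This is less than $d$ when $c\epsilon^2\ge2/d$. For large $N$, the partition with one set then has global dimension below $e_1\le\mathrm{GD}(M_{Nat})$.

*Part 3.* In both classes, let the angle $\varphi$ have a uniformly random sign. Class 2 consists of points $(\cos\varphi,0,\sin\varphi)$ with $|\varphi|$ uniform on $[\pi/12,\pi/6]$. Class 1 consists of points $(\cos\varphi,\sin\varphi,0)$. For these, $|\varphi|$ is uniform on $[\pi/3,5\pi/12]$ with probability $9/10$, and otherwise has a continuous distribution function $H$ on $(0,1]$. The first axis is the minor principal axis of $\mu_1$ and the major principal axis of $\mu_2$.

Choose $\xi$ with $1/\epsilon-1/2<\xi<1/a$, and let $H(t)=t^{a'}$ with $a<a'<1/\xi$. Then (2) holds and $NH(N^{-\xi})\to\infty$. With probability tending to 1, some point $v$ of class 1 has $|\varphi|\le N^{-\xi}$. Move it to the second set.

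By Theorem 1(3), applied within $L_1$, the value of $\ln\hat d_\epsilon$ for the first set falls by at least $c/N$. Likewise, with $v'=P_2v$ and $Q'=\Sigma_2+v'v'^T/N$, we have $\ln\hat d_\epsilon(Q')\le\ln e_2-c/N$.

The actual matrix of the second set is $\Sigma_2+vv^T/N$. Its top two eigenvalues differ from those of $Q'$ by at most $2N^{-1-\xi}$, and its third is at most $N^{-1-2\xi}$. By the upper bound in Theorem 1(1), its value of $\ln\hat d_\epsilon$ exceeds that of $Q'$ by at most
$$O\big(N^{-1-\xi}+N^{-\epsilon(1/2+\xi)}\big)=o(1/N).$$
So both empirical dimensions decrease.

For the last claim, take $H(t)=1/\ln(e/t)$. Then $NH(N^{-\xi})\to\infty$ for every $\xi>0$, and the same argument applies to each $\epsilon$.

*Part 4.* In $\mathbb R^4$, let $\mu_1$ be the uniform measure on the unit sphere of $\mathbb R^3\times\{0\}$, with the third coordinate multiplied by $0.9$. Let $\mu_2$ be uniform on $\{\pm(0,0,0,1)\}$. Theorem 1(1) with $r=2$ gives $\lim e_1\ge2+0.9^\epsilon\ge2.9$, so $e_1\ge2.8$ for large $N$.

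By Theorem 1(3), for large $N$ the removal of a sample point near the third axis multiplies $e_1$ by at most $1-c/N$. Move this point to the second set. The first term of $G$ falls by at least $c\,(2.8)^p/N$. The second set now has rank 2, so its term rises by less than $2^p$. Hence $G$ decreases when $N\le c\,(1.4)^p$. ∎

### 7.7 Proof of Theorem 6

*Part 1.* Consider a row with $S_k\ne\emptyset$, so that $1/R\le\sigma_1\le1$. The $\sigma_i$ are the singular values of the matrix with columns $M_{kn}v_n/\sqrt N$. Noise changes this matrix by at most $\eta$ in norm, so $|\tilde\sigma_i-\sigma_i|\le\eta$.

Since $\epsilon<\delta\le1$, the sums $\sum_i\sigma_i^\epsilon$ and $\sum_i\sigma_i^\delta$ lie in $[1/R,D]$ and change by at most $D\eta^\epsilon$. The quantity $\hat d_\epsilon^{\,p}$ is a smooth function of these two sums, so it changes by at most $C\eta^\epsilon$. This also applies to every row of $M_{Nat}$. Therefore
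$$G^+(M)\le\tilde G(M)+C\eta^\epsilon\le\tilde G(M_{Nat})+C\eta^\epsilon\le G(M_{Nat})+2C\eta^\epsilon .$$
For small $\eta$, this excludes alternative (7) at the end of §7.4. So (5) holds, and gives
$$f\le C\eta^{\epsilon/\beta}=C\eta^{2a/(a+2)},\qquad E\le C\eta^2.\tag{8}$$

*Part 2.* A minimizer exists because $\tilde G$ is lower semicontinuous on a compact set. Order its rows so that (8) holds.

We first locate the eigenvalues of $\tilde Q_j$. For a unit $u\in\mathbb R^D$, put $y=\|P_ju\|+\eta$. Then $|\langle u,\tilde v_n\rangle|\le y$ for $n\in I_j$, and
$$(u^T\tilde\Sigma_ju)^{1/2}\ge\max\{\sqrt\lambda\,\|P_ju\|-\eta,\ \sqrt\kappa\,\eta\}\ge cy .$$
Also $u^T\tilde Q_ju\ge u^T\tilde\Sigma_ju-2fy^2$. For small $\eta$, (8) therefore gives
$$\tilde Q_j\succeq c(P_j+\eta^2I),\qquad\operatorname{tr}(P_j^\perp\tilde Q_j)\le(\sqrt{E_j}+\eta)^2\le C\eta^2 .$$
So the top $d_j$ eigenvalues of $\tilde Q_j$ lie in $[c,C]$, and the others lie in $[c\eta^2,C\eta^2]$.

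Let $V_j$ be the span of the top $d_j$ eigenvectors, with projector $P_{V_j}$. From $\tilde Q_j\succeq cP_{V_j}$ we get $\|P_j^\perp P_{V_j}\|_F\le C\eta$, and hence $\|P_j-P_{V_j}\|\le C\eta$. Consequently,
$$|\operatorname{dist}(\tilde v_n,V_k)-\operatorname{dist}(v_n,L_k)|\le C\eta\qquad\text{for all }n,k.\tag{9}$$

Each $\tilde Q_k$ is positive definite, so $\tilde G$ is differentiable at $M$, with
$$\frac{\partial\tilde G}{\partial M_{kn}}=\frac2NM_{kn}g_{kn},\qquad g_{kn}=p\,\hat d_\epsilon(\tilde Q_k)^p\;\tilde v_n^T\Gamma(\tilde Q_k)\tilde v_n .$$
By (1), the eigenvalues of $\Gamma(\tilde Q_k)$ on $V_k$ are bounded in absolute value. Because $\delta>\epsilon$, those on $V_k^\perp$ lie in $[c\eta^{\epsilon-2},C\eta^{\epsilon-2}]$ for small $\eta$.

Let $n\in I_j$ be as in the statement. By (9), $g_{jn}\le C_1$ for a constant $C_1>0$. For $k\ne j$,
$$g_{kn}\ge c\,\eta^{\epsilon-2}\operatorname{dist}(\tilde v_n,V_k)^2-C\ge2C_1,$$
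again by (9), provided the constant in the statement is large enough.

If $M_{kn}>0$, weight in column $n$ can be moved from row $k$ to row $j$. Optimality then requires $M_{kn}g_{kn}\le M_{jn}g_{jn}$. Hence $M_{kn}\le M_{jn}/2$ for every $k\ne j$. Since the column sums to 1, $M_{jn}$ is its strictly largest entry. ∎
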